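# On De la Peña Type Inequalities for Discretely Observed Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Peña type inequalities control a martingale through the sum of its squared jumps. Liu, Ulyanov and Wang [11] proved such inequalities for stochastic integrals of multivariate point processes. In this paper we ask whether they survive when the process is seen only on a grid, with squared increments in place of squared jumps. We assume that the compensator of the jumps on each grid interval is known at the start of that interval. The bound for jumps at least $-1$ then holds unchanged, however coarse the grid. The Gaussian bound also holds unchanged, provided that the jumps at fixed times are heavy on left and the other jumps satisfy the condition of [11] on each interval. For Lévy martingales this condition is also necessary for the Gaussian bound to hold on all grids. Both bounds can fail for general predictable integrands. The proofs rest on differential inequalities and a maximum principle for Gaussian mixtures. As an application, we treat the sampled block counting process of Kingman's coalescent.

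## 1. Introduction

Let $S=(S_n)_{n\ge0}$ be a martingale with $S_0=0$ and differences $\xi_k$, and put $[S]_n=\sum_{k\le n}\xi_k^2$. Throughout,
$$g(x)=e^{x-x^2/2},\qquad \psi(\lambda)=-\lambda-\log(1-\lambda),\qquad T_a(x)=\min(|x|,a)\,\mathrm{sign}(x).$$
A centered variable $\xi$ is *heavy on left* if $\mathbb E T_a(\xi)\le0$ for all $a>0$. De la Peña [3] proved the following bound for conditionally symmetric differences, and Bercu and Touati extended it.

**Theorem 1.1** (Bercu and Touati [1]). *If $S$ is locally square integrable and its differences are conditionally heavy on left, then for $x,v>0$,*
$$\mathbb P(S_n\ge x,\ [S]_n\le v^2)\le e^{-x^2/(2v^2)}.$$

For differences bounded below there is a bound of Poisson type.

**Theorem 1.2** (Fan, Grama and Liu [6]). *If $\xi_k\ge-1$ for all $k$, then for $x,v>0$,*
$$\mathbb P(S_n\ge x,\ [S]_n\le v^2\text{ for some }n)\le\Big(1+\frac{x}{v^2}\Big)^{v^2}e^{-x}.$$

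Now let $M$ be a purely discontinuous local martingale on $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ with $M_0=0$. Write $[M]_t=\sum_{s\le t}(\Delta M_s)^2$, let $\nu^M$ be the compensator of the jump measure of $M$, and put
$$\widetilde S(\lambda)_t=\int_0^t\!\!\int\big(g(\lambda x)-1-\lambda x\big)\,\nu^M(ds,dx).$$
Our main example is $M=W*(\mu-\nu)$, where $\mu$ is a multivariate point process with compensator $\nu$ and $W\in G_{loc}(\mu)$. We follow the notation of [8].

**Theorem 1.3** (Liu, Ulyanov and Wang [11]). *Let $M=W*(\mu-\nu)$ and $x,v>0$. The probability*
$$\mathbb P(M_t\ge x,\ [M]_t\le v^2\text{ for some }t>0)\tag{1.1}$$
*is at most $(1+x/v^2)^{v^2}e^{-x}$ if $\Delta M\ge-1$. It is at most $e^{-x^2/(2v^2)}$ if $\widetilde S(\lambda)_t\le0$ for all $t,\lambda>0$.*

To compute $[M]$ one must see every jump. Often only the values at deterministic times $0=t_0<t_1<\cdots$ are recorded. Put
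$$\xi_k=M_{t_k}-M_{t_{k-1}},\qquad V_n=\sum_{k\le n}\xi_k^2.$$
Our question is whether the same two bounds hold for
$$\mathbb P(M_{t_n}\ge x,\ V_n\le v^2\text{ for some }n).\tag{1.2}$$

Jumps can cancel within an interval, so $V_n$ may be much smaller than $[M]_{t_n}$, and Theorem 1.3 gives no answer. Theorems 1.1 and 1.2 give none either, because their hypotheses are not stable under addition:

- A centered Poisson variable with parameter $0.9$ is positive with probability greater than $1/2$, so it is not heavy on left.
- If each increment contains $b$ summands, each at least $-1$, Theorem 1.2 yields only $(1+bx/v^2)^{v^2/b^2}e^{-x/b}$. For a point process, $b$ is usually unbounded.

The inequalities of Delyon [5] and Bercu and Touati [2] require the predictable variation as well. See Howard et al. [7] for a systematic account of the known conditions. We know of no earlier result of the form (1.2) that assumes only a lower bound on the jumps.

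Some restriction on the integrand is needed (Remark 2.2). We use the following one.

> **(C)** For each $k$, the restriction of $\nu^M$ to $(t_{k-1},t_k]\times\mathbb R$ is $\mathcal F_{t_{k-1}}$-measurable.

For $M=W*(\mu-\nu)$, this holds when $W$ and $\nu$ on each interval are known at its left end. It holds on every grid when $M$ has independent increments. Quasi-left continuity is not required.

Let $J$ be the countable set of times $s$ with $\nu^M(\{s\}\times\mathbb R)>0$. We call these the *fixed times*. Put
$$F_s=\nu^M(\{s\}\times\cdot)+\big(1-\nu^M(\{s\}\times\mathbb R)\big)\delta_0,\qquad \Pi_k=\nu^M\big(((t_{k-1},t_k]\setminus J)\times\cdot\big).$$
Each $F_s$ is a centered law, and $\int (x^2\wedge|x|)\,\Pi_k(dx)<\infty$. Under (C), the increments of $M$ on $[t_{k-1},t_k]$ are conditionally independent given $\mathcal F_{t_{k-1}}$, and
$$\mathbb E[e^{iu\xi_k}\mid\mathcal F_{t_{k-1}}]=\exp\Big\{\int(e^{iux}-1-iux)\,\Pi_k(dx)\Big\}\prod_{s\in J\cap(t_{k-1},t_k]}\int e^{iux}F_s(dx);\tag{1.3}$$
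see [8, Theorems II.4.15 and II.6.6]. We denote the law given by the first factor by $\mathrm{ID}(\Pi_k)$.

The passage from an exponential supermartingale to a tail bound is the one used in [3, 6, 11]. The new point is that the underlying exponential moment inequalities survive the convolutions in (1.3).

Section 2 contains the results and their proofs. Section 3 applies them to Kingman's coalescent.

## 2. The main results and their proofs

We begin with jumps bounded below.

**Theorem 2.1.** *Assume (C) and $\Delta M\ge-1$. Then $\exp\{\lambda M_{t_n}-\psi(\lambda)V_n\}$ is a supermartingale for each $0<\lambda<1$. For $x,v>0$,*
$$\mathbb P(M_{t_n}\ge x,\ V_n\le v^2\text{ for some }n)\le\Big(1+\frac{x}{v^2}\Big)^{v^2}e^{-x}.$$

*Proof.* Let $G(x)=e^{\lambda x-cx^2}$ with $\lambda>0$ and $c\ge\lambda^2/2$. Call a random variable $X$ *admissible* (for $G$) if
$$\mathbb E G(X+y)\le1\quad\text{for all }y\le0.$$
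The constant $0$ is admissible, and admissibility passes to weak limits. We show that it is preserved when suitable independent variables are added.

*Step 1: Gaussian mixtures.* Let $\rho$ be a positive measure of mass $K\le1$, and put $f(y)=\int g(x+y)\rho(dx)-1$. Since $g''=-2g\log g\le-2(g-1)$,
$$f''+2f\le-2(1-K)\le 0.\tag{2.1}$$
Moreover $g(x)+g(x+2)=2e^{-x^2/2}\cosh x\le2$. Contracting two points towards the mode $1$ of $g$ increases $g$ at both points. Therefore
$$f(y_1)+f(y_2)\le-2(1-K)\le0\qquad\text{if }|y_1-y_2|\ge2.\tag{2.2}$$
We shall also use the variation of constants formula
$$h(r)=h(0)\cos(\sqrt2r)+h'(0)\frac{\sin(\sqrt2r)}{\sqrt2}+\int_0^r\frac{\sin(\sqrt2(r-u))}{\sqrt2}\,(h''+2h)(u)\,du.\tag{2.3}$$
The integral is nonpositive when $|r|\le2$ and $h''+2h\le0$ between $0$ and $r$.

*Step 2: if $X$ is admissible and $Y$ is independent of $X$ and heavy on left, then $X+Y$ is admissible.* By scaling we may take $c=1/2$. Then $G(x)=Kg(x+1-\lambda)$ with $K=e^{(\lambda^2-1)/2}\le1$.

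If $\mathbb EG(X+y)\le1$ for all real $y$, there is nothing to prove. Otherwise let $\ell\ge0$ be the infimum of the $y$ for which this fails, and put
$$f(y)=\mathbb EG(X+\ell+y)-1.\tag{2.4}$$
Step 1 applies to $f$. Also $f\le0$ on $(-\infty,0]$, $f(0)=0$ and $f'(0)\ge0$.

The function $f'(y)\sin(\sqrt2y)-\sqrt2f(y)\cos(\sqrt2y)$ vanishes at $0$ and, by (2.1), is nonincreasing on $[0,2]$. Hence $f(y)/\sin(\sqrt2y)$ is nonincreasing on $(0,2]$. By (2.2), $f\le0$ on $[2,\infty)$. Thus $\{f>0\}$ is a bounded interval with left end $0$, and $f$ is concave on it by (2.1).

It follows that $\phi(y)=\max_{[0,y]}f$ is concave, nondecreasing and eventually constant on $[0,\infty)$. Extend $\phi$ to an odd function. Then $\phi=\int T_a\,\varrho(da)$, where $\varrho=-d\phi'$ is a finite positive measure on $(0,\infty)$. So $\mathbb E\phi(Y)\le0$.

We claim that $f\le\phi$ everywhere. It suffices to show $f(-r)+f(u)\le0$ for $0\le u\le r$. If $u+r\ge2$, this is (2.2). Otherwise put $p=(u-r)/2\le0$ and apply (2.3) to $h(w)=f(p+w)+f(p-w)$ at $w=(u+r)/2<1$. Since $h(0)\le0$, $h'(0)=0$ and $\cos(\sqrt2w)>0$, the claim follows. Therefore, for $y\le0$,
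$$\mathbb EG(X+Y+y)-1=\mathbb Ef(Y+y-\ell)\le\mathbb E\phi(Y)\le0.$$

*Step 3: a pointwise inequality.* From now on $0<\lambda<1$ and $c=\psi(\lambda)$. We show that
$$G(x+y)-G(x)-yG'(x)\le2cy^2\big(1-G(x)\big),\qquad x\in\mathbb R,\ |y|\le1.\tag{2.5}$$
The case $x=0$ is the inequality $G(y)\le1+\lambda y$ of [6].

For $y\ne0$ put $a=\lambda|y|$, $b=cy^2$ and $u=y(\lambda-2cx)$. The power series of $\psi$ gives $b\ge\psi(a)\ge a^2/2$. After division by $G(x)$, (2.5) is equivalent to
$$e^{-u}\big(1+u+m(u)\big)\ge e^{-b},\qquad m(u)=2b\big(e^{(u^2-a^2)/(4b)}-1\big).$$
The left side has derivative $e^{-u}m(u)(u-2b)/(2b)$, whose sign is that of $(u^2-a^2)(u-2b)$. Its minimum is therefore attained at $-a$, $a$ or $2b$. At $u=\pm a$ its value is $e^{\mp a}(1\pm a)\ge e^{-\psi(a)}\ge e^{-b}$. At $u=2b$, since $2e^{-1/2}>1$,
$$1+u+m(u)=1+2be^{b-a^2/(4b)}\ge1+be^b\ge e^b.$$
This proves (2.5).

*Step 4: if $X$ is admissible and $Y\ge-1$ is centered and independent of $X$, then $X+Y$ is admissible.* Suppose first that $|Y|\le1$. By (2.5), for all $x$ and $0<t\le1$,
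$$\mathbb EG(x+tY)-1\le(1-2ct^2\,\mathbb EY^2)\big(G(x)-1\big).$$
If $2c\,\mathbb EY^2\le1$, take $t=1$ and substitute $X+y$ for $x$.

Otherwise choose $t<1$ with $2ct^2\,\mathbb EY^2=1$. Then $\mathbb EG(x+tY)\le1$ for every $x$. Contracting towards the mode $x^*$ of $G$ gives
$$\mathbb EG(x+Y)\le\mathbb EG\big(x^*+t(x-x^*)+tY\big)\le1$$
for every $x$, and again $X+Y$ is admissible.

In general, the law of $Y$ is a mixture of centered laws carried by sets $\{-a,b\}$ with $0\le a\le1$ and $b\ge0$ [9, Lemma 14.4]. We have just treated $b\le1$. If $b>1$, the two-point law is heavy on left, because $a\min(b,r)\le b\min(a,r)$ for $r>0$. So Step 2 applies.

*Step 5: conclusion.* Let $\Pi$ be a measure on $[-1,\infty)$ with finite mass $a$ and finite first moment $b=\int x\,\Pi(dx)$. For large $n$, the law $\Pi/n+(1-a/n)\delta_{-b/(n-a)}$ is centered and carried by $[-1,\infty)$. Its $n$-fold convolution converges to $\mathrm{ID}(\Pi)$, which is therefore admissible.

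Restricting $\Pi_k$ to $\{|x|>\varepsilon\}$ and letting $\varepsilon\to0$, we see that $\mathrm{ID}(\Pi_k)$ is admissible. By (1.3) and Step 4, so is the conditional law of $\xi_k$. Thus $\mathbb E[G(\xi_k)\mid\mathcal F_{t_{k-1}}]\le1$, which is the supermartingale property.

The maximal inequality bounds (1.2) by $e^{-\lambda x+\psi(\lambda)v^2}$. Take $\lambda=x/(x+v^2)$. ∎

Steps 2 and 4 also give the following statement about sums. For $n=1$ its two parts are the key inequalities of [6] and [1].

**Proposition 2.1.** *Let $X=Y_1+\dots+Y_n$, where the $Y_i$ are independent and centered.*

*(a) If every $Y_i\ge-1$, then $\mathbb Ee^{\lambda X-\psi(\lambda)X^2}\le1$ for $0\le\lambda<1$.*

*(b) If every $Y_i$ is heavy on left, then $\mathbb Ee^{\lambda X-\lambda^2X^2/2}\le1$ for $\lambda\ge0$.*

We turn to the Gaussian bound. Let $\mathcal D$ be the class of laws satisfying $\mathbb Eg(\lambda X)\le1$ for all $\lambda\ge0$. This is the one-sided canonical assumption of [4]. Our hypothesis is that, almost surely,
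$$\int\big(g(\lambda x)-1-\lambda x\big)\,\Pi_k(dx)\le0\qquad\text{for all }k\ge1,\ \lambda>0.\tag{2.6}$$
When there are no fixed times, this reads $\widetilde S(\lambda)_{t_k}\le\widetilde S(\lambda)_{t_{k-1}}$. It is then the condition of Theorem 1.3, imposed on each interval.

**Theorem 2.2.** *Assume (C) and (2.6), and let $F_s$ be heavy on left for every $s\in J$. Then $\exp\{\lambda M_{t_n}-\lambda^2V_n/2\}$ is a supermartingale for each $\lambda>0$. For $x,v>0$,*
$$\mathbb P(M_{t_n}\ge x,\ V_n\le v^2\text{ for some }n)\le e^{-x^2/(2v^2)}.$$

The proof uses a maximum principle in the variable $\lambda$, which rests on the next proposition.

**Proposition 2.2.** *Let $Z$ be a random variable with $\kappa:=\mathbb Eg(Z)\ge\mathbb Eg(\lambda Z)$ for all $\lambda\ge0$. Then $\theta:=\mathbb Eg'(Z)\ge0$, and*
$$\mathbb Eg(Z+y)\le\kappa+\theta\big(g(y)-1\big),\qquad y\in\mathbb R.\tag{2.7}$$

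*Proof.* Put $\varphi(u)=e^u-1-u$ and $R(u)=(e^u-1)/u=\int_0^1e^{us}ds$. The function $R$ is increasing and log-convex. On $[0,\infty)$, $e^{-u/2}R(u)$ increases from $1$. We also use the standard bounds $1\le u\coth u\le1+u^2/3$.

Taking $\lambda=0$ gives $\kappa\ge1$. Let $d\mathbb Q=\kappa^{-1}g(Z)\,d\mathbb P$. The derivative of $\mathbb Eg(\lambda Z)$ vanishes at $\lambda=1$, so
$$m:=\mathbb E_{\mathbb Q}Z=\mathbb E_{\mathbb Q}Z^2.$$
Hence $m^2\le m$, and $\theta=\kappa(1-m)\ge0$. With $B=y^2/2-y$, (2.7) is equivalent to
$$\mathbb E_{\mathbb Q}e^{-yZ}\le1+m(e^B-1).\tag{2.8}$$

*Case 1: $y\ge2$.* We prove that for all real $z$, with $A=z+z^2/2$,
$$e^{yz}\le1+y(e^A-1)+2(e^B-1)\varphi(A).\tag{2.9}$$
This implies (2.8). Indeed, for $z=-Z$ we have $\mathbb E_{\mathbb Q}e^A=1/\kappa\le1$ and $\mathbb E_{\mathbb Q}A=-m/2$, so $\mathbb E_{\mathbb Q}\varphi(A)\le m/2$.

By continuity assume $t=y-2>0$. Then $B=t+t^2/2=ty/2$. Since $A$ is invariant under $z\mapsto-2-z$, it is enough to treat $z>-1$. Put
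$$q=tR(B),\qquad \omega=\int_0^z\frac{u^2\,du}{1+u},\qquad L=tz-\omega=yz-A-\log(1+z).$$
The right side of (2.9) minus the left side vanishes at $z=0$. Its derivative in $z$ is $y(1+z)e^A\Phi(z)$, where
$$\Phi(z)=1+q(1-e^{-A})-e^L.$$
So it suffices to show that $\Phi\le0$ on $(-1,0]$ and $\Phi\ge0$ on $(0,\infty)$.

Let $-1<z\le0$ and $w=z^2/(1+z)$. The function $w-2z+2\log(1+z)$ decreases in $z$ and vanishes at $0$. Hence $e^{yz}(1+z)^{-2}\le e^w$. If $w<t$, then
$$(t-w)e^w\le te^{w(1-1/t)}\le te^{(t-1)^+}\le te^{B/2}\le q.$$
Whether or not $w<t$, it follows that
$$\Phi'(z)=(1+z)e^{-A}\big[q-(t-w)e^{yz}(1+z)^{-2}\big]\ge0.$$
Thus $\Phi(z)\le\Phi(0)=0$.

Now let $z>0$. We must show $(e^L-1)/q\le1-e^{-A}$, and we may assume $L>0$. With $s=1+z$,
$$L=B+\tfrac12-\tfrac12(y-s)^2-\log s.$$
So $L\le B$ for $z\ge1$. For $z\le1$ we have $L\le tz\le B$ as well.

If $z\ge7/5$, we use $y/s\le e^{(y-s)/s}$ to obtain
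$$\frac{e^L-1}{q}=\frac y2\,\frac{e^L-1}{e^B-1}\le\frac y2e^{L-B}\le\frac12\exp\Big\{\frac12+\frac1{2s^2}\Big\}<0.9<1-e^{-A}.$$
The last two steps use $\frac12+\frac1{2s^2}<0.587<\log1.8$ and $A\ge2.38>\log10$.

If $0<z\le7/5$, we use $L\le tz\,e^{-\omega/(tz)}$ and $R(L)\le R(B)e^{-(B-L)/2}$. They give $(e^L-1)/q\le ze^{-\Gamma}$, where
$$\Gamma=\Big(\frac{\omega}{tz}+\frac t2\Big)+\Big(\frac{t^2}4-\frac{tz}2\Big)+\frac\omega2\ \ge\ \sqrt{\frac{2\omega}z}-\frac{z^2}4+\frac\omega2.$$
Jensen's inequality for the density $3u^2/z^3$ on $[0,z]$ gives $\omega\ge z^3/(3+9z/4)\ge0.162z^3$. Therefore
$$\Gamma\ge z\,(0.569-z/4+0.081z^2)\ge z\,(0.569-0.193)\ge3z/8.$$
For $z\le7/5$ this yields $e^\Gamma\ge1+\frac38z+\frac9{128}z^2\ge1+z^2/3$. Consequently
$$ze^{-\Gamma}\le\tanh z=1-\frac{e^{-z}}{\cosh z}\le1-e^{-A}.$$
This proves (2.9).

*Case 2: $0\le y\le2$.* The function
$$h(y)=y^{-2}\,\mathbb E_{\mathbb Q}\varphi(-yZ)=\int_0^1(1-u)\,\mathbb E_{\mathbb Q}\big[Z^2e^{-uyZ}\big]\,du$$
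is convex, and $h(0)=m/2$. Case 1 at $y=2$ gives $h(2)\le m/2$. So $h\le m/2$ on $[0,2]$. This says that $\mathbb E_{\mathbb Q}e^{-yZ}\le1+mB$, which implies (2.8).

*Case 3: $y=-z<0$.* Put $s=1+z$, so that $B=z+z^2/2=(s^2-1)/2$. Direct computation gives
$$g(x/s)-g(x-z)=e^{-B}g(x)U(x),\qquad U(x)=e^{zx}\big(e^{B(1-x/s)^2}-1\big)\ge0.\tag{2.10}$$
Let $p=2/R(B)$. We claim that
$$U(x)\ge(e^B-1)(1-x)\Big(1-\frac{p-1}{s}\,x\Big),\qquad x\in\mathbb R.\tag{2.11}$$
Granting this, $\mathbb E_{\mathbb Q}U(Z)\ge(e^B-1)(1-m)$. Since $\mathbb Eg(Z/s)\le\kappa$, (2.10) then gives $\mathbb Eg(Z-z)\le\kappa-\theta(1-e^{-B})$, which is (2.7).

For $x\le0$,
$$U(x)\ge e^B\Big(1-\frac{zx}s+\frac{Bx^2}{s^2}\Big)-1-zx-\frac{z^2x^2}2.$$
This polynomial exceeds the right side of (2.11) by
$$\frac{x^2}{s^2}\Big[(B+s)\varphi(B)-(1+B)\frac{z^2}2\Big].$$
The bracket is nonnegative, because $\varphi(B)\ge B^2/2\ge z^2/2$ and $s\ge1$.

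For $x\ge0$, put $u=x/s$ and write $U(x)=(1-u)^2\cdot Be^{zsu}R(B(1-u)^2)$. The second factor is log-convex in $u$. At $u=0$ it equals $e^B-1$ and has logarithmic derivative $\beta=2-z-p$. Hence
$$U(x)\ge(e^B-1)(1-u)^2(1+\beta u).$$
Furthermore,
$$(1-u)^2(1+\beta u)-(1-su)\big(1-(p-1)u\big)=u^2(\alpha+\beta u),\qquad\alpha=z-(1-z)(2-p).$$

Since $p=B\coth(B/2)-B$, we have $B-B^2/6\le2-p\le B$. If $z\le1$, then $\alpha\ge z-(1-z)B\ge0$ and $\beta\ge z^2/2-B^2/6\ge0$. So (2.11) holds.

If $z>1$, then $B>3/2$ and $p<1$. Now $\alpha\ge0$ and $\alpha+\beta=z(2-p)\ge0$, which settles $u\le1$. For $u>1$ the right side of (2.11) is negative. ∎

*Proof of Theorem 2.2.* Let $\Pi$ satisfy the inequality in (2.6). Let $(Y_t)$ be the Lévy process with $Y_1\sim\mathrm{ID}(\Pi)$. Its generator is
$$\mathcal L\phi(z)=\int\big(\phi(z+x)-\phi(z)-x\phi'(z)\big)\,\Pi(dx).$$
We first show that $\mathrm{ID}(\Pi)\in\mathcal D$.

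Let $X$ have its law in $\mathcal D$, and let $\tau$ be exponential with mean $h$, with $X$, $\tau$ and $Y$ independent. Put $Z=X+Y_\tau$. Integrating Dynkin's formula against the law of $\tau$ gives, for $\phi=g(\lambda\,\cdot)$,
$$\mathbb E\phi(Z)=\mathbb E\phi(X)+h\,\mathbb E\mathcal L\phi(Z).\tag{2.12}$$

The function $\lambda\mapsto\mathbb Eg(\lambda Z)$ is continuous, equals $1$ at $0$, and tends to $\mathbb P(Z=0)\le1$ at infinity. Suppose that its supremum $\kappa$ exceeds $1$. Then $\kappa$ is attained at some $\lambda>0$. Proposition 2.2, applied to $\lambda Z$, gives
$$\mathbb E\mathcal L\phi(Z)\le\theta\int\big(g(\lambda x)-1-\lambda x\big)\,\Pi(dx)\le0.$$
By (2.12), $\kappa\le\mathbb Eg(\lambda X)\le1$, a contradiction. So the law of $Z$ is in $\mathcal D$.

Start from $X=0$ and repeat this $n$ times with $h=1/n$. The law of $Y_{\tau_1+\dots+\tau_n}$ lies in $\mathcal D$, and $\tau_1+\dots+\tau_n\to1$ in probability. Since $\mathcal D$ is weakly closed, $\mathrm{ID}(\Pi)\in\mathcal D$.

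By (2.10), $g(x-z)\le g(x/(1+z))$ for $z\ge0$. So every law in $\mathcal D$ is admissible for $G=g(\lambda\,\cdot)$. By (1.3) and Step 2 of the proof of Theorem 2.1, the conditional law of $\xi_k$ is admissible too. This gives the supermartingale property. The maximal inequality with $\lambda=x/v^2$ completes the proof. ∎

**Remark 2.1.** Since $g(u)\le1+u$ for $u\ge0$, condition (2.6) holds whenever $\Delta M\ge0$. In that case there are no fixed times. In particular, every centered infinitely divisible law whose Lévy measure lives on $(0,\infty)$ and which has no Gaussian part belongs to $\mathcal D$. This covers the centered Poisson law for every parameter, whereas [1] covers only those parameters for which it is heavy on left.

For Lévy martingales, including the compensated compound Poisson processes discussed in [11], the answer to our question is an equivalence.

**Theorem 2.3.** *Let $M$ be a purely discontinuous Lévy martingale. The following are equivalent.*

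*(a) $\widetilde S(\lambda)_1\le0$ for all $\lambda>0$.*

*(b) The probability (1.1) is at most $e^{-x^2/(2v^2)}$ for all $x,v>0$.*

*(c) On every grid, the probability (1.2) is at most $e^{-x^2/(2v^2)}$ for all $x,v>0$.*

*Proof.* Theorem 2.2 shows that (a) implies (c). Also (a) implies (b), because $\exp\{\lambda M_t-\lambda^2[M]_t/2-t\widetilde S(\lambda)_1\}$ is a martingale.

For the converses we use Cramér's change of measure, as in self-normalized large deviations [12]. Let $(X_i,U_i)$ be i.i.d. with $U_i\ge0$ and $\mathbb Ee^{aX_1-bU_1}<\infty$ for all $a,b>0$. Suppose that
$$\mathbb P\Big(\sum_{i\le n}X_i\ge x,\ \sum_{i\le n}U_i\le v^2\Big)\le e^{-x^2/(2v^2)}\qquad\text{for all }n\text{ and }x,v>0.$$
Fix $\lambda>0$. The left side is then at most $e^{-\lambda x+\lambda^2v^2/2}$ for every real $x$.

Put $\kappa=\mathbb Ee^{\lambda X_1-\lambda^2U_1/2}$, and tilt each pair by the density $\kappa^{-1}e^{\lambda X_i-\lambda^2U_i/2}$. The tilted means $m$ and $u$ of $X_1$ and $U_1$ are finite. For large $n$, both sample means are within $\varepsilon$ of them with tilted probability at least $1/2$. Bounding the original probability of this event from both sides gives
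$$\tfrac12\kappa^ne^{-n(\lambda(m+\varepsilon)-\lambda^2(u-\varepsilon)/2)}\le e^{-n(\lambda(m-\varepsilon)-\lambda^2(u+\varepsilon)/2)}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\kappa\le1$.

Under (b), take $(X_1,U_1)=(M_1,[M]_1)$. Then $\kappa=e^{\widetilde S(\lambda)_1}$, and (a) follows. Under (c), take $(X_1,U_1)=(M_h,M_h^2)$. Then $\mathbb Eg(\lambda M_h)\le1$ for all $h>0$, and differentiation at $h=0$ gives (a). ∎

It is natural to weaken the hypothesis at fixed times in Theorem 2.2 to $F_s\in\mathcal D$, which means $\Delta\widetilde S(\lambda)_s\le0$ for all $\lambda>0$. We do not know whether the constant $2$ survives this change. A Gaussian bound with a larger constant does.

**Theorem 2.4.** *Assume (C) and (2.6), and let $F_s\in\mathcal D$ for every $s\in J$. Then the probability (1.2) is at most $e^{-x^2/(8v^2)}$ for all $x,v>0$.*

*Proof.* All factors in (1.3) belong to $\mathcal D$. It suffices to show that admissibility for $G(x)=e^{\lambda x-2\lambda^2x^2}$ is preserved when an independent $Y$ with law in $\mathcal D$ is added. The maximal inequality with $\lambda=x/(4v^2)$ then gives the bound.

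By scaling take $\lambda=1/2$. As in Step 2 of the proof of Theorem 2.1, we may assume that $f$ is defined by (2.4). Here $K=e^{-3/8}$, so $2(1-K)>0.6$. Since $xG\ge2G\log G\ge2(G-1)$ and $G'=(\frac12-x)G$, the slope $\theta=f'(0)$ lies in $[0,\frac12]$. We claim that $f\le\theta(g-1)$.

- On $[-6/5,2]$ we have $H:=g\log g-g+1\le0.6$, and $(g-1)''+2(g-1)=-2H$. By (2.1), $h=f-\theta(g-1)$ satisfies $h''+2h\le0$ there. Since $h(0)=h'(0)=0$, (2.3) gives $h\le0$.
- For $6/5\le r\le2$ we have $\sqrt2r\in(\pi/2,\pi)$. By (2.1) and (2.3),
$$f(-r)\le-\tfrac{\theta}{\sqrt2}\sin(\sqrt2r)-0.3\big(1+|\cos(\sqrt2r)|\big)\le-\theta.$$
- For $|y|\ge2$, (2.2) gives $f(y)\le-0.6\le-\theta$.

This proves the claim. For $y\le0$ we conclude from (2.10) that
$$\mathbb Ef(Y+y-\ell)\le\theta\big(\mathbb Eg(Y+y-\ell)-1\big)\le0.\qquad∎$$

**Remark 2.2.** Condition (C) cannot be dropped, even when $\Delta M\ge0$. Let $N$ be a standard Poisson process, $t_k=kh$, and $M_t=\int_0^tW_s\,d(N_s-s)$. On each grid interval, let $W=1$ until the increment of $M$ first reaches $[1,\infty)$, and let $W=0$ afterwards.

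The compensated Poisson process oscillates. So, for fixed $n$, the probability that $\xi_1,\dots,\xi_n$ all lie in $[1,2]$ tends to $1$ as $h\to\infty$. With $x=n$ and $v^2=4n$, the probability (1.2) therefore tends to $1$. Yet all the bounds above are exponentially small in $n$.

## 3. Application

Let $N_t$ be the number of blocks at time $t$ in Kingman's coalescent, that is, the $\Lambda$-coalescent with $\Lambda=\delta_0$. It is a pure death chain with rate $j(j-1)/2$ in state $j$, and it is finite for $t>0$.

The inequalities in [11] concern a continuously observed martingale attached to a $\Lambda$-coalescent. Here we observe only the block counts at times $0<t_0<t_1<\cdots$, and any number of mergers may occur between two observations. The rate changes at every merger, so (C) fails. For Kingman's coalescent, Proposition 2.1 can be applied directly.

**Theorem 3.1.** *Let $h_k$ be measurable with respect to $\sigma(N_s:s\le t_{k-1})$, with $|h_k|\le1$. Put*
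$$\xi_k=h_k\big(N_{t_k}-\mathbb E[N_{t_k}\mid N_{t_{k-1}}]\big),\qquad k\ge1.$$
*Then for $x,v>0$,*
$$\mathbb P\Big(\Big|\sum_{k\le n}\xi_k\Big|\ge x,\ \sum_{k\le n}\xi_k^2\le v^2\text{ for some }n\Big)\le2\Big(1+\frac x{v^2}\Big)^{v^2}e^{-x}.$$

*Proof.* Liggett and Vandenberg-Rodes [10, Proposition 4.4] proved that, when this chain starts from a finite state, its generating polynomial at any later time has only real zeros. Factoring the polynomial shows that the conditional law of $N_{t_k}$ is that of a sum of independent Bernoulli variables.

Conditionally on the past, each of $\xi_k$ and $-\xi_k$ is therefore distributed as a sum of independent centered variables with values in $[-1,1]$. By Proposition 2.1(a), both processes
$$\exp\Big\{\pm\lambda\sum_{k\le n}\xi_k-\psi(\lambda)\sum_{k\le n}\xi_k^2\Big\}$$
are supermartingales. Apply the maximal inequality to each, with $\lambda=x/(x+v^2)$. ∎

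**Remark 3.1.** Let $(Z_k)$ be a Galton–Watson process with offspring mean $m\in(0,\infty)$. Then $\xi_k=Z_k/m-Z_{k-1}$ is conditionally a sum of independent centered variables, each at least $-1$. By Proposition 2.1(a), the conclusion of Theorem 1.2 holds for these differences, although they need not be bounded below. The bound uses only the generation sizes and the mean. The upper tail bounds for branching processes in [1, 6] require exponential moments.

## References

[1] B. Bercu, A. Touati, Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.* 18 (2008), 1848–1869.

[2] B. Bercu, T. Touati, New insights on concentration inequalities for self-normalized martingales, *Electron. Commun. Probab.* 24 (2019), no. 63.

[3] V. H. de la Peña, A general class of exponential inequalities for martingales and ratios, *Ann. Probab.* 27 (1999), 537–564.

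[4] V. H. de la Peña, M. J. Klass, T. L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, *Ann. Probab.* 32 (2004), 1902–1933.

[5] B. Delyon, Exponential inequalities for sums of weakly dependent variables, *Electron. J. Probab.* 14 (2009), 752–779.

[6] X. Fan, I. Grama, Q. Liu, Exponential inequalities for martingales with applications, *Electron. J. Probab.* 20 (2015), no. 1.

[7] S. R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon, Time-uniform Chernoff bounds via nonnegative supermartingales, *Probab. Surv.* 17 (2020), 257–317.

[8] J. Jacod, A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[9] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[10] T. M. Liggett, A. Vandenberg-Rodes, Stability on $\{0,1,2,\dots\}^S$: birth-death chains and particle systems, arXiv:1009.4899.

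[11] N. Liu, V. V. Ulyanov, H. Wang, On De la Peña type inequalities for point processes, arXiv preprint, April 2022.

[12] Q.-M. Shao, Self-normalized large deviations, *Ann. Probab.* 25 (1997), 285–328.
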